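# A constant refractory period gives the weakest damping: exact limits for the heights of separated peaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each event of a Poisson stream is followed by a refractory period, the event probability can pass through a series of peaks. For a long constant period, the peaks after the initial one have limiting relative heights $c_k=k^ke^{-k}/k!$. We prove that no distribution of independent refractory periods does better. If $k$ peaks are separated from each other and from the origin by troughs of relative height at most $\varepsilon$, the lowest of them is at most $c_k+o(1)$ as $\varepsilon\to0$, uniformly in $k$, the rate and the distribution. For fixed $k$, approaching this bound forces the peaks to be equally spaced. We also find the sharp limit, for every $k$, when the initial state is arbitrary. The bounds hold for the transition probabilities of all standard continuous-time Markov chains, and so extend Davidson's constant $1/e$ from one peak to any number of peaks.

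## 1. Introduction

A neuron that has just fired, like a particle counter that has just been triggered, is unable to respond for some time. In an ensemble of such units started together, this dead time preserves synchrony for several cycles, and the event probability shows damped oscillations. Paraskevov and Minkin [1] calculated them for a constant refractory period. They found that the second and third peaks are about 40% and 30% of the first for quite different parameter values. They also suggested that randomness in the refractory period should blur the oscillations.

This raises the question of whether the constant period is the least damped case, peak by peak. The answer is not evident. A period with several possible values creates additional peaks, and different sequences of periods may end at the same moment and reinforce each other. For one peak after the initial one, the question belongs to the Markov oscillation problem of Davidson [2] and Blackwell and Freedman [3]. Davidson conjectured that a return probability that has fallen almost to zero cannot recover to much more than $1/e$. Kingman [4] credits the proof of Davidson's conjecture to Dai.

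In this paper we solve the problem for every number of peaks, in continuous time and in the limit of deep troughs. The largest height that $k$ separated later peaks can all reach is
$$c_k=\frac{k^ke^{-k}}{k!},$$
and it is attained in the limit by a long constant period. We describe the near-extremal cases and solve the same problem for an arbitrary initial state. The main step is an exact inequality for random walks with positive increments.

## 2. Model description and problem statement

A neuron is either ready or refractory. When ready, it fires at a constant rate $\nu$. Each spike is followed by a refractory period. The periods $\tau_1,\tau_2,\dots$ are independent copies of a random variable $\tau\in(0,\infty]$, independent of the waiting times for spikes. No other assumption is made about their distribution.

Let $p(t)$ be the probability that the neuron is ready at time $t$, given that it is ready at time $0$, and put $p(t)=0$ for $t<0$. The spike probability per unit time is $\nu p(t)$, so $p$ is the event probability relative to its initial value. If the neuron first becomes ready after an independent delay with distribution $H$ on $[0,\infty]$, then $p$ is replaced by
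$$g(t)=\int p(t-a)\,H(da).$$

Put $\pi_n(x)=x^ne^{-x}/n!$ for $x\ge0$ and $\pi_n(x)=0$ for $x<0$. Then $c_n=\pi_n(n)=\max_x\pi_n(x)$, with $c_0=1$. Conditioning on the refractory periods gives
$$p(t)=\sum_{n\ge0}\mathbb E\,\pi_n\big(\nu(t-\tau_1-\dots-\tau_n)\big).\tag{1}$$

We use the notation
$$\mu(dy)=\nu\,\mathbb P(\tau\in dy),\qquad m(y)=\nu\,\mathbb P(\tau>y),$$
$$\Lambda(t)=\int_0^t m(y)\,dy=\nu\,\mathbb E\min(\tau,t),\qquad U(t)=\int_0^t p(s)\,ds.$$
We call $\Lambda(t)$ the *load* at time scale $t$.

A few classical facts will be needed (see [5]). Decomposing by the last spike gives
$$1-p(t)=\int_0^t p(t-y)\,m(y)\,dy.\tag{2}$$
Restarting the neuron at a moment when it is ready gives
$$p(s+t)\ge p(s)p(t)\quad(s,t\ge0),\qquad \int_a^{a+d}p(s)\,ds\le U(d)\quad(a\in\mathbb R).\tag{3}$$
Finally,
$$p(t)\ge e^{-\Lambda(t)},\qquad \frac{U(d)}d\le\frac{2}{1+\Lambda(d)}.\tag{4}$$
For the first inequality, generate candidate spikes at rate $\nu$ at all times, each with its own period, and accept those that find the neuron ready. With probability $e^{-\Lambda(t)}$ no candidate period covers $t$. For the second, integrate (2) over $[0,2d]$ to get $2d\ge U(d)+U(d)\Lambda(d)$.

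An increasing sequence of moments is called *$W$-spaced* if consecutive moments differ by at least $W$. It is called *$\varepsilon$-separated* for $g$, where $0<\varepsilon<1$, if $g$ takes a value at most $\varepsilon$ between each two consecutive moments.

The two notions are related. Suppose that $t<s<t'$, $g(t)>\sqrt\varepsilon$ and $g(s)\le\varepsilon$. By (3), $g(s)\ge g(t)p(s-t)$, so $p(s-t)\le\sqrt\varepsilon$. Then (4) gives
$$\Lambda(t'-t)\ge\tfrac12\ln(1/\varepsilon).\tag{5}$$
Thus deep troughs force a large load between the peaks.

The problem is to find how large $p$ or $g$ can be at all of $k$ moments when this load is large. The rate, the distribution of $\tau$ and the moments may all vary as the load grows.

## 3. Derivation of the basic inequalities

We begin with a random walk and return to the neuron afterwards. Fix $w\ge0$. Let $Y_1,Y_2,\dots$ be independent and identically distributed in $(w,\infty]$, and let $S_n=Y_1+\dots+Y_n$, with $S_0=0$. Define
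$$h_n(t)=\mathbb P(t-w\le S_n\le t),\qquad Q(t)=\sum_{n\ge0}c_nh_n(t).\tag{6}$$
The walk visits the window $[t-w,t]$ at most once, so $\sum_nh_n(t)\le1$.

**Proposition 1.** *If $0=t_0<t_1<\dots<t_k$ are $W$-spaced and $W>w$, then*
$$\min_{1\le j\le k}Q(t_j)\le c_k\Big(1+\frac{w}{2(W-w)}\Big).\tag{7}$$

*Proof.* Let $G(V)=\sum_{n\ge0}\mathbb P(S_n\in V)$ be the renewal measure, which is finite on bounded sets. Put
$$u_j=G([t_j-w,t_j])=\sum_{n\ge1}h_n(t_j),\qquad T_j=G([0,t_j-w)).$$
Here $u_j$ is the probability of hitting the $j$-th window, and $T_j$ is the mean number of steps needed to reach or pass $t_j-w$.

*Step 1: choice of a window.* We claim that, for some $j$,
$$T_j\ge k\,\frac{W-w}{W}\,u_j.\tag{8}$$
Let $l=W-w$, and let $B$ be the union of the disjoint intervals $B_j=[t_j,t_j+l)$, $1\le j\le k$. For $z\in B$, let $\varphi(z)$ be the probability that $z+S_n\notin B$ for all $n\ge1$. Put $\varphi=0$ outside $B$. Decomposing by the last visit to $B$ gives, for every real $a$,
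$$\sum_{n\ge0}\mathbb E\,\varphi(a+S_n)=\mathbb P(a+S_n\in B\text{ for some }n\ge0).$$
The right side equals $1$ for $a\in B$ and never exceeds $1$. Integrating first over $a\in B$ and then over $a\in[0,W]$, we get
$$kl=\int_B\varphi(z)\,G(z-B)\,dz,\qquad W\ge\int_B\varphi(z)\,G([z-W,z])\,dz.$$
Let $z\in B_j$. Every point of $z-B$ is smaller than $t_j+l-t_1\le t_j-w$, so $G(z-B)\le T_j$. Also, $[z-W,z]$ contains $[t_j-w,t_j]$. With $\varphi_j=\int_{B_j}\varphi$, it follows that
$$kl\le\sum_j\varphi_jT_j,\qquad W\ge\sum_j\varphi_ju_j.$$
The weights $\varphi_j$ are nonnegative and not all zero, so (8) holds for some $j$.

*Step 2: a packing inequality.* We claim that, for every $j$,
$$\sum_{n\ge1}\frac{h_n(t_j)}n\le\frac1{T_j}.\tag{9}$$
Call an interval of indices $[a,b]$ *exact* if $Y_a+\dots+Y_b\in[t_j-w,t_j]$. Since all steps exceed $w$, no exact interval properly contains another.

Suppose that $r$ exact intervals contain the index $i$. Their endpoints can then be ordered as
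$$a_1<\dots<a_r\le i\le b_1<\dots<b_r,$$
with intervals $[a_s,b_s]$. Since $a_s\le i-(r-s)$ and $b_s\ge i+s-1$, each interval has at least $r$ elements. Give an interval with $n$ elements the weight $1/n$. The exact intervals containing any given index then have total weight at most $1$.

Now cut the sequence $Y_1,Y_2,\dots$ into consecutive blocks, ending each block as soon as its sum reaches or exceeds $t_j-w$. The block lengths are independent and identically distributed, with mean $T_j$. Every exact interval contains the last index of some block, since otherwise its sum would be less than $t_j-w$.

Therefore the total weight of the exact intervals inside $[1,N]$ is at most the number of blocks completed by index $N$. The expected total weight is $\sum_{n\le N}(N-n+1)h_n(t_j)/n$. Dividing by $N$ and applying the elementary renewal theorem proves (9).

*Step 3: an inequality for the numbers $c_n$.* We claim that, for $n,k\ge1$ and $0<u\le1$,
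$$c_n\le\frac{c_k}2\Big(\frac1u+\frac{ku}n\Big).\tag{10}$$
We have $c_{n+1}/c_n=(1+1/n)^n/e$. With $z=1/(2n+1)$, this gives
$$\ln\Big(\frac{c_{n+1}}{c_n}\sqrt{\frac{n+1}n}\Big)=\frac{z^2}3+\frac{z^4}5+\cdots.$$
The series lies strictly between $0$ and $-\frac12\ln(1-z^2)$. Hence
$$\sqrt{\frac n{n+1}}<\frac{c_{n+1}}{c_n}<1-\frac1{2(n+1)}.\tag{11}$$
In particular, $c_n$ decreases and $\sqrt n\,c_n$ increases. For $n\le k$ we obtain $c_n\le c_k\sqrt{k/n}$, and (10) follows from the inequality between the arithmetic and geometric means.

For $n\ge k$,
$$\frac{1+k/(n+1)}{1+k/n}=1-\frac{k}{(n+1)(n+k)}\ge1-\frac1{2(n+1)}.$$
By (11) and induction, $c_n<\frac12c_k(1+k/n)$ for $n>k$. This implies (10), because
$$\frac1u+\frac{ku}n-1-\frac kn=(1-u)\Big(\frac1u-\frac kn\Big)\ge0.$$

To finish, take $j$ from Step 1. If $u_j=0$, then $Q(t_j)=0$. Otherwise, multiply (10) with $u=u_j$ by $h_n(t_j)$, sum over $n$, and use (9) and (8):
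$$Q(t_j)\le\frac{c_k}2\Big(1+\frac{ku_j}{T_j}\Big)\le\frac{c_k}2\Big(1+\frac W{W-w}\Big).\tag{12}$$
This is (7). ∎

The case $w=0$ deserves a separate statement. If $Z$ is a compound Poisson process with rate $\nu$ and jumps $Y_i$, then $\mathbb P(Z_x=t)=\sum_n\pi_n(\nu x)\mathbb P(S_n=t)\le Q(t)$.

**Corollary.** *For any compound Poisson process $Z$ with positive jumps and any $k\ge1$, at most $k-1$ points $t>0$ satisfy $\sup_x\mathbb P(Z_x=t)>c_k$. The ordinary Poisson process has exactly $k-1$ such points.*

We now return to the neuron. The difficulty is that $\tau$ may be spread over arbitrarily many time scales. Let $\ell(t)$ be the total time spent in the ready state up to time $t$. We first show that histories with large $\ell(t)$ cannot form a high peak.

**Lemma.** *For all $x,d>0$ and $t\ge0$,*
$$\mathbb P\big(\text{ready at }t,\ \ell(t)>x\big)\le\frac{12\,U(d)}d+\frac{3d}x.\tag{13}$$

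*Proof.* Let $\kappa=1/x$. Put $f(t)=\mathbb E[e^{-\kappa\ell(t)};\text{ ready at }t]$ for $t\ge0$, and $f=0$ on $[-\infty,0)$. This is the ready probability of a neuron that is also killed at rate $\kappa$ while ready. Decomposing by the killing time gives
$$p=f+\kappa f*p,\qquad \kappa\int_0^\infty f\le1.\tag{14}$$
Equation (2) holds for $f$ with $m+\kappa$ in place of $m$. Hence $f$ is Lipschitz on $[0,\infty)$, and almost everywhere there
$$f'(t)=-(\nu+\kappa)f(t)+\int f(t-y)\,\mu(dy).$$
Being Lipschitz and integrable, $f$ tends to zero at infinity.

Consider the even continuous function $\rho(s)=\int f(t)f(t+s)\,dt$, with $\rho(\pm\infty)=0$. For $s>0$,
$$\rho'(s)=-(\nu+\kappa)\rho(s)+\int\rho(s-y)\,\mu(dy),\qquad \rho'(0+)=\int_0^\infty ff'=-\frac12.$$
In particular, $V=\sup_{s\ne0}|\rho'(s)|$ is finite. Differentiating once more gives $|\rho''+(\nu+\kappa)\rho'|\le\nu V$ almost everywhere on $(0,\infty)$. Thus
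$$|\rho'(s)|\le\frac12e^{-(\nu+\kappa)s}+\frac{\nu V}{\nu+\kappa}\big(1-e^{-(\nu+\kappa)s}\big).$$
It follows that $V\le\max\{1/2,\ \nu V/(\nu+\kappa)\}$, so $V\le1/2$.

Average the inequality $\rho(0)\le\rho(s)+s/2$ over $s\in[0,d]$. By (3) and (14), $\int_0^d\rho\le U(d)/\kappa$, and therefore
$$\beta:=\kappa\int_0^\infty f^2\le\frac{U(d)}d+\frac d{4x}.\tag{15}$$

Next put $v=p-f$ and $\lambda=\sup v$. By (14),
$$v=\kappa f*f+\kappa f*v.$$
The first term is at most $\beta$ by the Cauchy–Schwarz inequality.

To estimate the second, choose $T$ with $\kappa U(T)=1$, or $T=\infty$ if there is no such finite value. For finite $T$, integrating (14) gives $U(T)\le2\int_0^Tf$. In both cases, therefore, $\kappa U(T)\le1$ and $\kappa\int_T^\infty f\le1/2$. Since $v^2\le\lambda p$, the Cauchy–Schwarz inequality and (3) give
$$\kappa\int_0^Tf(s)v(t-s)\,ds\le\sqrt{\beta\lambda\,\kappa U(T)}\le\sqrt{\beta\lambda}.$$
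Hence $\lambda\le\beta+\sqrt{\beta\lambda}+\lambda/2$, which yields $\lambda\le(4+2\sqrt3)\beta$.

The left side of (13) is at most $v(t)/(1-e^{-1})\le12\beta$. Now (15) completes the proof. ∎

The lemma allows us to replace the neuron by a random walk.

**Proposition 2.** *Let $W>0$ and suppose that $A=[\ln(1+\Lambda(W))]^{1/3}\ge30$. There is a number $w\in(0,W/A]$ such that*
$$p(t)\le Q(t)+\frac{29}A\qquad\text{for all real }t.\tag{16}$$
*Here $Q$ is defined by (6), with steps distributed as $\tau$ conditioned on $\tau>w$. If $\mathbb P(\tau>w)=0$, the steps are taken to be infinite.*

*Proof.* We first choose $w$. Put
$$J(y)=1+\Lambda(y),\qquad I(y)=J(y)-y\,m(y)=1+\int_{(0,y]}z\,\mu(dz).$$
Then $(J(y)/y)'=-I(y)/y^2$ almost everywhere. Choose $d<W$ with $J(d)=A$, and put $x=Ad$.

Since $J(y)/y$ decreases, $W/d\ge J(W)/A$. Therefore
$$\ln\frac{W}{Ad}\ge A^3-2\ln A\ge\frac{A^3}2,\qquad\text{while}\qquad\int_d^{W/A}\frac{I(y)}y\,\frac{dy}y\le\frac Ad.$$
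So some $w\in[d,W/A]$ satisfies $I(w)/w\le2/(A^2d)$.

Call a refractory period *short* if it is at most $w$, and *long* otherwise. Let $X(y)$ be $y$ plus the sum of the short periods triggered during the first $y$ units of ready time. Let $N(y)$ count the long periods triggered during those units, and let $S_n$ be the sum of the first $n$ long periods. Then $X$, $N$ and $(S_n)$ are independent, $N$ is a Poisson process, and $X$ is strictly increasing. If the neuron is ready at $t$, then
$$t=X(\ell(t))+S_{N(\ell(t))}.$$

By (13) and (4), the probability of being ready at $t$ with $\ell(t)>x$ is at most $27/A$. By Markov's inequality,
$$\mathbb P(X(x)>w)\le\frac{xI(w)}w\le\frac2A.$$

Outside these two events, being ready at $t$ implies that, for some $n$ and $y$,
$$t-w\le S_n\le t,\qquad X(y)=t-S_n,\qquad N(y)=n.$$
Condition on $X$ and on the whole walk $(S_n)$. For each $n$, the second relation determines at most one value of $y$. The third relation then has conditional probability at most $c_n$. Summing over $n$ gives (16). ∎

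There is a simpler choice when $\tau\ge W$ almost surely. Suppose that $A=(\nu W)^{1/3}\ge13$, and take $w=x=W/A$ and $d=2W/A^2$. There are no short periods, so $X(x)=w$. Moreover, $U(d)\le1/\nu$. The same argument now gives
$$p(t)\le Q(t)+12(\nu W)^{-1/3}.\tag{17}$$

## 4. Damping of the oscillations

Define
$$\delta(L)=30\,[\ln(1+L)]^{-1/3}.$$
This function decreases to zero as $L\to\infty$ and satisfies $\delta(L)\ge e^{-L}$.

**Theorem 1.** *Let $k\ge1$ and $0=t_0<t_1<\dots<t_k$. For every rate $\nu$ and every distribution of $\tau$,*
$$\min_{1\le j\le k}p(t_j)\le\frac{k^ke^{-k}}{k!}+\eta\tag{18}$$
*in each of the following cases:*

* *(a) the moments are $W$-spaced, and $\eta=\delta(\Lambda(W))$;*
* *(b) the moments are $W$-spaced, $\tau\ge W$ almost surely, and $\eta=13(\nu W)^{-1/3}$;*
* *(c) the moments are $\varepsilon$-separated for $p$, and $\eta=\delta(\frac12\ln(1/\varepsilon))$.*

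*For every $k$, and in each case, the constant $k^ke^{-k}/k!$ is the best possible.*

*Proof.* We may assume $\eta<1$. Then $A>30$ in case (a) and $A>13$ in case (b), with $A$ as in (16) and (17), respectively. Since $w\le W/A$, the right side of (7) is at most $c_k+1/A$. Combining this with (16) or (17) proves (a) and (b).

In case (c), there is nothing to prove if some $p(t_j)\le\sqrt\varepsilon$, because $\sqrt\varepsilon\le\eta$. Otherwise (5) applies to every pair of consecutive moments. The claim follows from (a), with $W$ equal to the smallest gap.

For sharpness, take $\nu=1$, a constant period $\tau$, and $t_j=j(\tau+1)$. By (1), for each fixed $j\ge0$,
$$p\big(j(\tau+1)\big)\to c_j,\qquad p\big((j+\tfrac12)(\tau+1)\big)\to0\qquad(\tau\to\infty).\tag{19}$$
All three hypotheses therefore hold with $\eta\to0$, taking $W=\tau$ in (a) and (b). ∎

Thus the $k$-th highest of the separated later peaks is, in the limit, no higher than it is for a constant period. The next theorem describes when the bound is approached.

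**Theorem 2.** *Fix $k\ge1$. Consider a sequence of neurons and moments satisfying (a) or (c) of Theorem 1, with $\eta\to0$ and $\min_{1\le j\le k}p(t_j)\to c_k$. Then $t_j/t_1\to j$ for every $j\le k$. Moreover, there are thresholds $w=o(t_1)$ such that, conditionally on $\tau>w$, the ratio $\tau/t_1$ tends to $1$ in probability.*

*Proof.* By (5), it suffices to treat (a). Take $w$ from Proposition 2. Then $w/W\to0$, and $Q(t_i)\ge c_k-o(1)$ for all $1\le i\le k$.

For $n\ne k$, the difference between the two sides of (10) is bounded below by a positive constant depending only on $k$. Indeed, for $n<k$ it is at least $c_k\sqrt{k/n}-c_n>0$. For $n>k$ it is at least $\frac12c_k(1+k/n)-c_n$, which is positive and tends to $c_k/2$.

For the index $j$ in (12), it follows that $\sum_{n\ne k}h_n(t_j)\to0$. Since $Q(t_j)\ge c_k-o(1)$, we get $h_k(t_j)\to1$. Conditioning on $Y_2,\dots,Y_k$ then gives numbers $a$ with
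$$\mathbb P(a\le Y_1\le a+w)\to1.\tag{20}$$

For every $i$, we have $Q(t_i)\le\sum_{n=1}^kh_n(t_i)+c_{k+1}$. So the probability of hitting the $i$-th window in the first $k$ steps stays bounded away from zero. By (20), there is eventually an index $n(i)\in\{1,\dots,k\}$ with
$$0\le t_i-n(i)\,a\le(k+1)w.$$
The moments are $W$-spaced and $w/W\to0$. Hence $a>0$ and $n(i)$ is strictly increasing, which forces $n(i)=i$. Both assertions follow from this and (20). ∎

We turn to an arbitrary initial state. Define
$$b_n=1-\sum_{j=1}^n\frac{c_j}j,\qquad\gamma_k=\frac1{b_0+b_1+\dots+b_{k-1}}.$$
The numbers $c_j/j$ form the critical Borel distribution, so the $b_n$ are positive and decreasing. Their generating function $\mathcal B(z)=\sum_{j\ge1}(c_j/j)z^j$ is the tree function evaluated at $z/e$, and it satisfies $\mathcal B=ze^{\mathcal B-1}$ [6]. Differentiating gives $1+z\mathcal B'=1/(1-\mathcal B)$. Since $\sum_n b_nz^n=(1-\mathcal B(z))/(1-z)$, we obtain
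$$\sum_{n\ge0}c_nz^n=\frac1{1-\mathcal B(z)},\qquad\sum_{i=0}^rb_{r-i}c_i=1\quad(r\ge0).\tag{21}$$

**Theorem 3.** *Let the initial delay have any distribution. Suppose that $t_1<\dots<t_k$ and $\eta$ satisfy (a), (b) or (c) of Theorem 1, with $g$ in place of $p$ and no condition between $0$ and $t_1$. Then*
$$\sum_{j=1}^kb_{k-j}\big(g(t_j)-\eta\big)\le1,\qquad\text{and hence}\qquad\min_jg(t_j)\le\gamma_k+\eta.\tag{22}$$
*Conversely, any heights $0\le M_1\le\dots\le M_k$ with $\sum_jb_{k-j}M_j\le1$ are limits of such values $g(t_j)$, with constant refractory periods and $\eta\to0$. In particular, $\gamma_k$ is the best possible constant.*

*Proof.* Again assume $\eta<1$, and consider (a) or (b). Take the walk from (16) or (17). Fix a finite delay $a$ and a path of the walk. The windows $[t_j-a-w,\ t_j-a]$ are disjoint. Suppose that the path visits those numbered $j_0<\dots<j_r$, at steps $n_0<\dots<n_r$. Then $n_i\ge i$ and $k-j_i\ge r-i$. Both $b_n$ and $c_n$ decrease, so (21) gives
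$$\sum_{i=0}^rb_{k-j_i}c_{n_i}\le\sum_{i=0}^rb_{r-i}c_i=1.$$
Taking expectations yields $\sum_jb_{k-j}Q(t_j-a)\le1$. Apply (16) or (17) and average over $a$ to get (22).

In case (c), discard all moments with $g(t_j)\le\eta$ and renumber the rest. This cannot decrease the sum in (22): the discarded terms are nonpositive, and the weights of the remaining terms can only increase. If at most one moment remains, the claim is trivial. Otherwise (5) reduces it to case (a).

For the converse, take $\nu=1$, a constant period $\tau$, and $t_j=j(\tau+1)$. Let the delay equal $t_j$ with probability
$$H_j=M_j-\sum_{i<j}\frac{c_{j-i}}{j-i}\,M_i.$$
These numbers are nonnegative because the $M_j$ are nondecreasing. Their sum is $\sum_jb_{k-j}M_j\le1$, and we place the remaining probability at infinity. By (21), $\sum_{i\le j}H_ic_{j-i}=M_j$. Now (19) shows that $g(t_j)\to M_j$ as $\tau\to\infty$, while $g$ tends to zero midway between consecutive moments. ∎

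The first numerical values are listed below. Both rows refer to $k+1$ peaks in all, counting the initial peak of $p$.

| $k$ | 1 | 2 | 3 | 4 | $k\to\infty$ |
|---|---|---|---|---|---|
| $c_k$ (ready at time 0) | 0.368 | 0.271 | 0.224 | 0.195 | $\sim1/\sqrt{2\pi k}$ |
| $\gamma_{k+1}$ (best initial state) | 0.613 | 0.470 | 0.392 | 0.342 | $\sim\sqrt{\pi/(8k)}$ |

The last column follows from Stirling's formula, which gives $b_n\sim\sqrt{2/(\pi n)}$. For a long train of separated peaks, the best preparation of the ensemble raises the lowest peak by a factor tending to $\pi/2$.

## 5. Comparison with the Markov oscillation problem

Let $p_{ij}(t)$ be a standard transition function on a countable state space, that is, one with $p_{ij}(t)\to\delta_{ij}$ as $t\to0$. Each $p_{jj}$ is a standard $p$-function in the sense of Kingman. Every such function satisfies (2) for some nonnegative, nonincreasing, locally integrable $m$, possibly unbounded near zero [5, Chapter 3]. The first-passage decomposition gives $p_{ij}(t)=\int p_{jj}(t-a)\,H(da)$ for a distribution $H$ on $[0,\infty]$ [7].

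Cases (a) and (c) of Theorems 1 and 3 extend to all these functions. To see this, replace $m$ by $m_r=\min(m,r)$. This defines a neuron as in Section 2, with ready probability $p_r$. By (2),
$$|p-p_r|(t)\le(m*|p-p_r|)(t)+\int_0^t(m-m_r).$$
Choose $\theta$ with $\int_0^\infty e^{-\theta y}m(y)\,dy\le1/2$, multiply by $e^{-\theta t}$, and take the supremum over $t$. This shows that $p_r\to p$ locally uniformly. Inequality (4) and the bounds in case (a) pass to the limit, and case (c) follows from them as before.

The constants $c_k$ are already sharp for finite chains. Replace the constant period in (19) by a sum of many independent exponential stages with the same total mean. The neuron becomes a Markov chain on a directed cycle. Formula (1) converges to its value for the constant period, since its $n$-th term is bounded by $(\nu t)^n/n!$.

The classical problem [2,3] compares one value of $p$ with an earlier minimum. Griffeath [8] gives an account of the early bounds, and Kingman [4,9] discusses later work. The limiting constant for $k=1$ in Theorem 1 is Davidson's constant. We do not claim it as new, and we do not use Dai's theorem. We know of no earlier determination of the constants for $k\ge2$ in Theorem 1 or Theorem 3.

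Several ingredients of the proof have classical sources. The observation that a walk with large positive steps meets a short window only once is the antichain idea in Erdős's solution of the Littlewood–Offord problem [10]. It suffices for $k=1$ in Proposition 1. Step 1 uses the last-exit decomposition behind the capacity of a set for a random walk [11]. The counting of non-nested intervals in Step 2 adapts Katona's circle method [12], and (11) consists of classical bounds on $(1+1/n)^n$. The new point is that (8) and (9) together control the product of $\sum_nh_n$ and $\sum_nh_n/n$, which gives the exact constant for every $k$.

## 6. Discussion

The damping coefficients in [1] are ratios of adjacent peak heights. For the extremal sequence they are $D_2=c_1=1/e\approx0.368$ and $D_3=c_2/c_1=2/e\approx0.736$. These are close to the reported values $0.37$–$0.39$ and $0.74$–$0.75$. The value $0.39$ was obtained in discrete time, with firing probability $0.1$ per step, and so does not contradict Theorem 1.

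Theorems 1 and 2 give a precise form to the suggestion that a random period blurs the oscillations. It is the ranked heights of the peaks that obey a universal bound. The peaks need not decrease in chronological order, because a rare short period can put a low peak in front of a high one.

Our results have two limitations. First, the error terms are uniform but far too large for numerical use at moderate loads, and we do not claim that their order is optimal. Second, the theorems say nothing about shallow troughs at bounded load. We conjecture that, for every standard $p$-function and all $0\le s_1<t_1<\dots<s_k<t_k$,
$$\min_{1\le j\le k}\big(p(t_j)-p(s_j)\big)\le\frac{k^ke^{-k}}{k!}.$$
Theorem 1 proves this only in the limit where all the values $p(s_j)$ tend to zero.

## 7. Conclusion

Three results have been obtained for Poisson events followed by independent, identically distributed refractory periods, in the limit of deep troughs or large load between the peaks. (i) For a unit that starts ready, the lowest of $k$ later peaks has relative height at most $k^ke^{-k}/k!$. (ii) This bound is approached only when the peaks are equally spaced and the period is asymptotically constant, apart from periods much shorter than the spacing. (iii) For an arbitrary initial state, the sharp bound for $k$ peaks is $\gamma_k$. The bounds in (i) and (iii) also hold for every standard continuous-time Markov chain. The peak heights of the constant-period model are therefore the extremal ones for this whole class.
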